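# On Fair Representations of Gaussian Data at Low Compression Rates: The Exact Correction to the Information Geometric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes data $X$ and forms a representation $Y$ for a task $T$, with no access to $T$ or to a sensitive attribute $S$. It maximizes $I(T;Y)$ subject to $I(X;Y)\le r$ and to the point-wise parity constraint $\chi^2(P_{S|y};P_S)\le\epsilon^2$. For finite alphabets, Zamani, Özgür and Skoglund approximate this problem by a quadratic program.

We determine how far that program can be beaten for jointly Gaussian sources of any fixed dimension with noisy, invertible leakage and a noisy task. As $r\to0$, we find the optimal utility up to $o(r)$, uniformly in $\epsilon$. The optimum divides the rate between the quadratic design and one rare letter that flags a tail event. The utility per unit rate of this letter is an explicit function of $\ln\epsilon/\ln r$. When it is positive and $\epsilon^2$ is polynomially smaller than $r$, the optimum is linear in $r$, while the quadratic program is smaller by a power of $r$. For $\epsilon^2$ polynomially smaller than $r$, we also find the optimum up to $o(r)$ under $I(S;Y)\le\epsilon^2$. This gives the first-order price of imposing parity point-wise.

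## I. Introduction

Consider an agent that holds a vector $X$ of test scores and must release a short summary $Y$. The summary should predict a performance measure $T$, and none of its values should say much about an attribute $S$, such as family income. Zamani, Özgür and Skoglund [1] model this by maximizing $I(T;Y)$ under a rate constraint $r$ and a point-wise $\chi^2$ constraint $\epsilon^2$. They replace each divergence by its second-order expansion, which gives a quadratic program $P_2$ and a design based on a singular vector. The resulting utility is linear in $r$ as long as $r=O(\epsilon^2)$ [1, Corollary 1].

We ask how far this can be improved when both budgets are small. On a fixed finite alphabet with invertible leakage, a small $\epsilon$ forces every posterior to be uniformly close to the prior, and the expansion is valid. Data with tails allow other posteriors. For Gaussian data we identify the useful ones and compute exactly what they gain.

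**Prior works on fairness mechanism design:** The trade-off among utility, fairness and compression is treated variationally in [2]. Its version with the constraint $I(S;Y)\le\epsilon^2$ is studied in [3], and [1] proposes the point-wise problem as a lower bound on that version. Without fairness, our problem is the Gaussian information bottleneck [4].

**Prior works on privacy mechanism design:** The point-wise $\chi^2$ criterion comes from [5]. Extensions to multi-level and $\alpha$-lift constraints on finite alphabets appear in [6], [7]. For a correlated Gaussian pair, perfect privacy forces zero utility [8], and additive Gaussian filters with small leakage are analyzed in [9]. The closest converse that we know comes from Gaussian key agreement [10], [11]. For scalars with squared correlations $s<t$ between $X$ and $S$, $T$ respectively, it gives
$$I(T;Y)\le\tfrac{t-s}{1-s}\,r+I(S;Y).$$
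This bound does not distinguish among leakages that are $o(r)$.

Several ideas in our proofs have precedents. Rare letters are known to beat the maximal correlation bound in strong data processing [12]. Hermite polynomials serve as local coordinates for Gaussian channels in [13]. Lemma 1 rests on a restricted-range inequality, a classical tool recently applied to Gaussian mixtures in [14]. Testing a positive measure against squares of orthogonal polynomials goes back to Chebyshev, Markov and Stieltjes [15].

**Contributions:** For the Gaussian sources of Section II, write $\epsilon^2=2r^{1+c}$ with $c\ge0$. We prove that, as $r\to0$, the optimal utility is
$$\max_{0\le r'\le r}\big\{P_2(r',\epsilon)+\eta_\chi(c)(r-r')\big\}+o(r),$$
where $\eta_\chi$ is given by a one-parameter eigenvalue problem. Under the mutual information constraint with fixed $c>0$, the optimum is $\eta_I(c)r+o(r)$, with $\eta_I$ also explicit. The converses hold for output alphabets of any size. For fixed $c>0$, a binary representation attains each limit.

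## II. System Model and Problem Formulation

Logarithms are natural, and $\gamma$ is the standard Gaussian measure. Let $X\sim\gamma$ on $\mathbb R^d$, with $d$ fixed, and let
$$S_i=\sqrt{s_i}\,X_i+\sqrt{1-s_i}\,Z_i,\qquad T=R^{1/2}X+N^{1/2}Z',\qquad N=I-R.$$
Here $0<s_i<1$ and $0\preceq R\prec I$, and $Z,Z'$ are standard Gaussian and independent of $X$. Put $t=\|R\|$.

Every jointly Gaussian source for which $\mathrm{Cov}(\mathbb E[X|S])$, $\mathrm{Cov}(X|S)$ and $\mathrm{Cov}(X|T)$ are nonsingular reduces to this form. The reduction uses linear changes of variables, sufficient statistics and padding with independent noise. The first condition is the analogue of the invertible leakage matrix in [1].

The representation $Y$ is discrete and is generated from $X$ alone. The two problems of [1] are
$$g_\chi(r,\epsilon)=\sup\{I(T;Y): I(X;Y)\le r,\ \chi^2(P_{S|y};P_S)\le\epsilon^2\ \ \forall y\},$$
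$$g_I(r,\epsilon)=\sup\{I(T;Y): I(X;Y)\le r,\ I(S;Y)\le\epsilon^2\}.$$

Write $dP_{X|y}=(1+h_y)\,d\gamma$. Representations correspond to families with $h_y\ge-1$, $\int h_y\,d\gamma=0$ and $\mathbb Eh_Y=0$. Let $\mathsf Sh=\mathbb E[h(X)|S=\cdot]$ and $\mathsf Th=\mathbb E[h(X)|T=\cdot]$. Both operators are self-adjoint on $L^2(\gamma)$, whose norm we denote by $\|\cdot\|$. With
$$\phi(b)=(1+b)\ln(1+b)-b,\qquad D(h)=\int\phi(h)\,d\gamma,$$
we have $I(X;Y)=\mathbb ED(h_Y)$, $I(T;Y)=\mathbb ED(\mathsf Th_Y)$, $I(S;Y)=\mathbb ED(\mathsf Sh_Y)$ and $\chi^2(P_{S|y};P_S)=\|\mathsf Sh_y\|^2$.

The program of [1, Theorem 1] becomes
$$P_2(r,\epsilon)=\sup\big\{\tfrac12\mathbb E\|\mathsf Tq_Y\|^2:\ \tfrac12\mathbb E\|q_Y\|^2\le r,\ \|\mathsf Sq_y\|\le\epsilon\ \ \forall y\big\},$$
over families with $\int q_y\,d\gamma=0$ and $\mathbb Eq_Y=0$.

Let $H_j$, $j\in\mathbb N^d$, be the orthonormal Hermite polynomials, and let $\Pi_J$ be the projection onto total degree at most $J$. Then $\mathsf SH_j=\sqrt{s^j}H_j$, where $s^j=\prod_is_i^{j_i}$. The operator $\mathsf T$ commutes with $\Pi_J$, and $\|\mathsf T(I-\Pi_J)\|^2\le t^J$.

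**Remark 1.** For every $J$ we have $P_2\le t^Jr+(\min_is_i)^{-J}\epsilon^2$. Hence $P_2=o(r)$ whenever $\epsilon^2=o(r)$.

**Remark 2.** Linear $q_y$ give $P_2=tr$ when $\epsilon^2\ge2r$, and $tr$ bounds the utility even without fairness [4]. By Theorem 1 and monotonicity in $\epsilon$, both optima are then $tr+o(r)$. We therefore assume
$$\epsilon^2=2r^{1+c},\qquad c\ge0.$$

## III. Main Results

We first construct the rare letter, then bound what any letter can achieve, and finally combine the two.

For $\theta\ge0$, let $K_\theta$ be the diagonal matrix with entries
$$\frac{1-s_i^\theta}{1+s_i^\theta}\quad(\theta\le1),\qquad\qquad\frac{\theta(1-s_i)}{\theta+s_i}\quad(\theta\ge1).$$
Define $\eta_\chi=1-1/\mu_\chi$ and $\eta_I=1-1/\mu_I$, where
$$\mu_\chi(c)=\max\Big\{1,\ \max_{0\le\theta\le1}\frac{\lambda_{\max}\big(N^{-1}(K_\theta-\theta cI)\big)}{1+\theta}\Big\},$$
$$\mu_I(c)=\max\Big\{1,\ \sup_{\theta\ge0}\lambda_{\max}\big(N^{-1}(K_\theta-\theta cI)\big)\Big\}.$$
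The function $\eta_\chi$ is continuous, nonincreasing, and zero for large $c$.

Throughout, $r$ is small and $\Lambda=\ln(1/r)$. Constants $C$ depend only on the source and on fixed parameters. We write $A\lesssim B$ for $A\le e^{C\sqrt\Lambda}B$.

We use the elementary bounds
$$\tfrac13\min\{b^2,|b|\}\le\phi(b)\le b^2,\qquad|\phi(b)-\tfrac12b^2|\le\tfrac12|b|^3\qquad(b\ge-1),\tag{1}$$
$$b\ln b-b\le\phi(b)\le\min\{b\ln(1+b),\tfrac12b^2\}\qquad(b\ge0).\tag{2}$$
For $U\ge-1$ and $V\ge0$, integrating $\phi''(b)=1/(1+b)$ gives $\phi(U+V)\le\phi(U)+\phi(V)+U_+\ln(1+V)$. Since $\ln(1+V)\le\sqrt V$,
$$D(U+V)\le D(U)+D(V)+\|U\|\,\|V\|_1^{1/2}.\tag{3}$$
In one dimension, we use Cramér's inequality $|H_k(x)|\le2e^{x^2/4}$ and Mehler's formula
$$M_z(x):=\sum_kz^kH_k(x)^2=(1-z^2)^{-1/2}e^{zx^2/(1+z)},\qquad0<z<1.\tag{4}$$
In particular, $\kappa_k:=\sum_{l\le k}H_l^2\le z^{-k}M_z$.

The first lemma replaces a polynomial by a bounded function with the same low-order moments.

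**Lemma 1.** *Let $d=1$, $0<z<1$, and suppose that*
$$\tau:=\frac{z^{-k}}{1-z}\exp\Big(-\frac{1-z}{1+z}\cdot\frac{L^2}2\Big)\le\frac12.$$
*For every polynomial $P$ of degree at most $k$, there is a function $g$ with*
$$\Pi_kg=P,\qquad\|g-P\|^2\le2\tau\|P\|^2,\qquad\|g\|_\infty\le2\|P\|\sup_{[-L,L]}\sqrt{\kappa_k}.$$

*Proof.* By (4) and the Gaussian tail bound, $\int_{|x|>L}\kappa_k\,d\gamma\le\tau$. Hence $G=\Pi_k1_{[-L,L]}\Pi_k$ satisfies $G\succeq(1-\tau)I$ on polynomials of degree at most $k$. Take $g=1_{[-L,L]}G^{-1}P$. Then $\Pi_kg=P$ and $\|g\|^2=\langle P,G^{-1}P\rangle\le\|P\|^2/(1-\tau)$. Pythagoras gives the second claim, and Cauchy–Schwarz gives the third. ∎

The rare letter places posterior mass $w$ far in the tail. It hides this mass from $S$ by cancelling its low-order moments with a uniformly small function.

**Lemma 2.** *Fix a unit vector $\hat x$ and positive numbers $\theta,\Gamma,\zeta$ with*
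$$\hat x^\top N\hat x+3\zeta<\Gamma\le\Gamma_0:=\hat x^\top K_\theta\hat x.$$
*Put $w=r^{1-\Gamma+\zeta}$ and $\Delta=r^{(\Gamma_0-\Gamma)/\theta}$. For small $r$, there is $h\ge-1$ of mean zero with $\|h\|_\infty\le r^{-\Gamma+3\zeta/2}$ and*
$$D(h)\le w\Lambda\Gamma,\qquad D(\mathsf Th)\ge w\Lambda(\Gamma-\hat x^\top N\hat x-3\zeta),\qquad D(\mathsf Sh)\le w\Delta.$$
*If $\theta\le1$, then also $\|\mathsf Sh\|^2\le w\Delta$.*

*Proof.* Let $Q$ be the unit cube centered at $x=\sqrt{2(1-\zeta)\Lambda}\,\hat x$, and let $b=1_Q/\gamma(Q)$. We take $h=wb-f$, where $f$ will satisfy
$$\int f\,d\gamma=w,\qquad\|f\|_\infty=o(1),\qquad\|f\|^2=o(w).\tag{5}$$
The choice of $w$ gives
$$w\exp\big(\tfrac12x^\top(I-K_\theta)x\big)\le\Delta^\theta r^\zeta.\tag{6}$$

*Leakage for $\theta\le1$.* Fix a coordinate $i$, and let $b_i$ be the corresponding factor of $b$. Put $z=s_i^\theta$ and $L=|x_i|+C$, with $C\ge1$ large enough that Lemma 1 applies to $k=0$. Let $n=O(\Lambda)$ be the first $k$ for which $\tau>1/2$.

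For $k<n$, let $g_k$ be given by Lemma 1 with $P=\Pi_kb_i$. Since $b_i\gamma$ is a probability measure on $[-L,L]$, we have $\|P\|^2\le\sup_{[-L,L]}\kappa_k$. Put $g_n=b_i$ and $g_{-1}=0$. Then
$$\max\{\|g_k\|^2,\|g_k\|_\infty\}\le Cz^{-k}e^{zL^2/(1+z)}\qquad(0\le k\le n).$$
For $k=n$, this follows from $\|b_i\|^2=\|b_i\|_\infty\le Ce^{L^2/2}$ and $\tau>1/2$.

The differences $g_k-g_{k-1}$ sum to $b_i$, and the $k$-th is orthogonal to all degrees below $k$. Taking tensor products, we obtain $b=\sum_j\nu_j$ with $\Lambda^{O(1)}$ terms. The terms with $j\ne0$ have mean zero. By (6),
$$w\max\{\|\nu_j\|^2,\|\nu_j\|_\infty\}\lesssim(\Delta/s^j)^\theta r^\zeta,\qquad\|\mathsf S\nu_j\|^2\le s^j\|\nu_j\|^2.$$
Let $f=w\sum_{j:\,s^j\ge\Delta}\nu_j$. This sum includes $j=0$, and (5) holds. Every remaining term satisfies
$$\|w\mathsf S\nu_j\|^2\lesssim w(s^j)^{1-\theta}\Delta^\theta r^\zeta\le w\Delta r^\zeta.$$
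Thus $D(\mathsf Sh)\le\|\mathsf Sh\|^2\le w\Delta$.

*Leakage for $\theta>1$.* Take the constant $f=w$ and put $\lambda=1/\theta$. By (1) and (2), $D(\mathsf Sh)\le C\|w\mathsf Sb\|_{1+\lambda}^{1+\lambda}$. Minkowski's inequality and a Gaussian integral give
$$\|\mathsf Sb\|_{1+\lambda}^{1+\lambda}\lesssim\exp\sum_i\frac{\lambda(1+\lambda)s_ix_i^2}{2(1+\lambda s_i)}=\exp\big(\tfrac\lambda2x^\top(I-K_\theta)x\big).$$
By (6), $D(\mathsf Sh)\lesssim w\Delta r^{\lambda\zeta}$, which suffices.

*Rate and utility.* We have $w/\gamma(Q)=r^{-\Gamma+2\zeta+o(1)}$. With (2), (3) and (5), this gives the bounds on $\|h\|_\infty$ and $D(h)$.

Let $O$ be the ball of radius $\Lambda^{1/4}$ about $R^{1/2}x$. Then $\int_O\mathsf Tb\,d\gamma=1-o(1)$ and
$$\ln\frac w{\gamma(O)}\ge\Lambda\big(\Gamma-\hat x^\top N\hat x-2\zeta-o(1)\big).$$
Since $\mathsf Th\ge w\mathsf Tb-1$, Jensen's inequality on $O$ and (2) give the bound on $D(\mathsf Th)$. ∎

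For the converse we need test functions that detect mass near a point. They must be nonnegative, so that mass placed elsewhere cannot offset it.

**Lemma 3.** *Let $d=1$, $x^2\le3\Lambda$ and $\Lambda^{-1/2}\le\theta\le1$. Put $z=s^\theta$ and $n=zx^2/(1+z)^2$. There is a function $g$ such that $\Phi=\mathsf Sg$ is nonnegative and*
$$\|g\|\lesssim1,\qquad\|g\|_\infty\lesssim e^n,\qquad\|\Phi\|^2\lesssim s^n,\qquad\inf_{|x'-x|\le1}\Phi(x')^2\gtrsim(s/z)^ne^{zx^2/(1+z)}.$$

*Proof.* Let $\xi=x'/\sqrt2$ with $|x'-x|\le1$. By (4), the probability distribution $k\mapsto z^kH_k(\xi)^2/M_z(\xi)$ has mean and variance
$$\frac{z^2}{1-z^2}+\frac{z\xi^2}{(1+z)^2}=\frac n2+O(\sqrt\Lambda),\qquad\frac{2z^2}{(1-z^2)^2}+\frac{z(1-z)\xi^2}{(1+z)^3}=O(\Lambda).$$
Let $\mathcal W=\{k\ge0:|k-n/2|\le C\sqrt\Lambda\}$. By Chebyshev's inequality, for each such $\xi$ some $k\in\mathcal W$ satisfies
$$z^kH_k(\xi)^2\ge M_z(\xi)/(C\sqrt\Lambda).\tag{7}$$

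For each $k\in\mathcal W$, apply Lemma 1 to $P=H_k$, with parameter $\exp(-2\Lambda^{-1/4})$ in place of $z$ and with $L^2=4k+C_1\sqrt\Lambda$. Since $\tanh y\ge y-y^3/3$ for $y\ge0$, a large $C_1$ gives $\tau\le1/\Lambda$. The resulting $g_k$ equals $H_k$ plus terms of higher degree with total squared norm at most $2/\Lambda$. Cramér's inequality gives $\|g_k\|_\infty\lesssim e^k$.

For $\psi_k=\mathsf Sg_k$, the Hermite expansion gives, at every real $\xi$,
$$\|\psi_k\|^2\le2s^k,\qquad\psi_k(\xi)^2\le Cs^ke^{\xi^2/2},\qquad|\psi_k(\xi)-s^{k/2}H_k(\xi)|^2\le\tfrac2\Lambda(s/z)^kM_z(\xi).\tag{8}$$
Define
$$g(\sigma)=\sum_{k\in\mathcal W}\mathbb E\Big[g_k\Big(\frac{\sigma+\sqrt{1-s}\,Z}{\sqrt2}\Big)g_k\Big(\frac{\sigma-\sqrt{1-s}\,Z}{\sqrt2}\Big)\Big].$$
The sum and difference of two independent standard Gaussians are independent. Therefore
$$\Phi(x')=\sum_{k\in\mathcal W}\psi_k(x'/\sqrt2)^2\ge0.$$

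The bound on $\|g\|_\infty$ is immediate. The law of $\sqrt{1-s}\,Z$ is at most $C\gamma$, so by Jensen's inequality each term of $g$ has squared norm at most $C\|g_k\|^4$. By (8), each term of $\Phi$ has squared norm
$$C\int\psi_k(\xi)^4e^{-\xi^2}d\xi\le Cs^{2k}.$$
Finally, (7) and the last bound in (8) give the lower bound on $\Phi$. ∎

We now show that a tail mass cannot be hidden better than in Lemma 2.

**Lemma 4.** *Let $h\ge-1$ satisfy $D(h)\le\rho$ and $D(\mathsf Sh)\le\delta^2\le2\rho$. Let $Q$ be an axis-parallel unit cube containing a point $x$ with $|x|^2\le3\Lambda$. Suppose that $\rho e^{-\sqrt\Lambda}\le w\le\int_Qh_+\,d\gamma$, and put*
$$m=\tfrac12|x|^2+\ln w,\qquad\ell=\ln(w/\delta^2).$$
*Then, for some $\theta\ge0$,*
$$m+\theta\ell\le\tfrac12x^\top K_\theta x+C(1+\theta)\sqrt\Lambda.\tag{9}$$
*If $\|\mathsf Sh\|\le\delta$, one can take $\theta\le1$.*

*Proof.* Put $a=\ln(1/w)$ and $\Theta_\theta=\frac12x^\top(I-K_\theta)x$. Then (9) reads
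$$\theta\ell\le a-\Theta_\theta+C(1+\theta)\sqrt\Lambda.$$
The hypotheses give $\rho\lesssim w$ and $\ell\ge-C\sqrt\Lambda$.

Let $g$ be bounded, with $\Phi=\mathsf Sg\ge0$. We have $\int h_+\Phi\,d\gamma=\int h_-\Phi\,d\gamma+\int g\,\mathsf Sh\,d\gamma$. Splitting the last integral at $|\mathsf Sh|=1$ and using (1), we get
$$w\inf_Q\Phi\le\sqrt{3\rho}\,\|\Phi\|+\sqrt3\,\delta\|g\|+3\delta^2\|g\|_\infty.\tag{10}$$
The last term is not needed if $\|\mathsf Sh\|\le\delta$.

For $\theta\in[\Lambda^{-1/2},1]$, take the tensor product of the functions of Lemma 3, with parameters $z_i,n_i$. Put
$$n=\sum_in_i,\qquad E=\sum_in_i\ln\frac1{s_i},\qquad A(\theta)=\Theta_\theta+\theta E=\sum_in_i\Big(1+z_i+\ln\frac1{z_i}\Big)\ge2n.$$
Squaring (10) and dividing by $we^{-E}$ gives
$$e^{A(\theta)-a}\lesssim1+e^{E-\ell}+e^{E-2\ell+2n-a}.\tag{11}$$
Let $a'=a+C_2\sqrt\Lambda$, with $C_2$ large. Whenever $A(\theta)\ge a'$, the term $1$ can be dropped from (11). By continuity of $A$, one of three cases occurs.

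*Case 1: $A(\Lambda^{-1/2})<a'$.* Since $A(\Lambda^{-1/2})\ge\frac12|x|^2-C\sqrt\Lambda$, we have $m\le C\sqrt\Lambda$. Thus $\theta=0$ works.

*Case 2: $A(\theta)=a'$ for some $\theta\in[\Lambda^{-1/2},1]$.* Then $2n-a-\ell\le C\sqrt\Lambda$, so (11) gives $\ell\le E+C\sqrt\Lambda$. Since $\theta E=a'-\Theta_\theta$, inequality (9) follows.

*Case 3: $A(1)>a'$.* At $\theta=1$, (11) gives
$$\ell\le\max\{a-\Theta_1,\ n-\Theta_1/2\}+C\sqrt\Lambda.$$
The second entry is absent if $\|\mathsf Sh\|\le\delta$. So $\theta=1$ works in that situation, and also when $a'\ge n+\Theta_1/2$.

Suppose finally that $a'<n+\Theta_1/2$. For $\lambda\in[0,1]$, define
$$\sigma_i=\frac{(1+\lambda)\sqrt{s_i}\,x_i}{1+\lambda s_i},\qquad A^*(\lambda)=\sum_i\frac{s_i(1+2\lambda+\lambda^2s_i)x_i^2}{2(1+\lambda s_i)^2}.$$
Up to an additive constant, $A^*(\lambda)$ is the logarithm of $dP_{S|X=x}/d\gamma$ at $\sigma$. Also $A^*(1)=n+\Theta_1/2$. Choose the least $\lambda$ with $A^*(\lambda)\ge a'$.

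Let $g$ be the indicator of the unit cube centered at $\sigma$, and put $G=e^{-|\sigma|^2/2}$. Then $\|g\|^2\lesssim G$ and $\inf_Q\Phi\gtrsim Ge^{A^*}$. By Minkowski's inequality and (4),
$$\|\Phi\|^2\lesssim G^2\exp\sum_i\frac{s_i\sigma_i^2}{1+s_i}\le G^2e^{A^*}.$$
The last step uses
$$(1+s)(1+2\lambda+\lambda^2s)-2s(1+\lambda)^2=(1-s)(1+2\lambda-\lambda^2s)\ge0.$$
Now (10) gives $e^{A^*-a}\lesssim e^{(A^*-a)/2}+1+\delta^2/G$. For large $C_2$, the first two terms on the right can be dropped, and so
$$\ell\le\tfrac12|\sigma|^2-A^*+C\sqrt\Lambda.$$
If $\lambda>0$, then $A^*=a'$, and direct substitution shows $\frac12|\sigma|^2-A^*=\lambda(A^*-\Theta_{1/\lambda})$. Thus $\theta=1/\lambda$ works. If $\lambda=0$, then $\ell\le C\sqrt\Lambda$, and (9) holds, with a larger $C$, for all large $\theta$. ∎

Next we bound the utility of an arbitrary letter. The two problems are treated together. In the *point-wise case*, $c$ ranges over a fixed bounded interval and $(\mu,\eta)=(\mu_\chi(c),\eta_\chi(c))$. In the *average case*, $c>0$ is fixed and $(\mu,\eta)=(\mu_I(c),\eta_I(c))$.

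Let $B=\{x:|x|^2\le2\Lambda+\sqrt\Lambda\}$. For a feasible representation, put
$$\rho_y=r+D(h_y)+r^{-c}D(\mathsf Sh_y)+\Lambda^2\int_{B^c}\big(|h_y|+|\mathsf Sh_y|+|\mathsf Th_y|\big)e^{|x|^2/\Lambda}\,d\gamma.$$
Each of the three absolute values has mean at most $2$ over $Y$. The last term therefore has mean $o(r)$, and $\mathbb E\rho_Y\le5r$.

**Proposition 1.** *Let $J=\lceil\Lambda^{2/3}\rceil$. For each $y$ there is $q_y\in\{0,\Pi_Jh_y\}$ such that $\frac12\|q_y\|^2\le D(h_y)+o(\rho_y)$ and*
$$D(\mathsf Th_y)\le\tfrac12\|\mathsf Tq_y\|^2+\eta\big(D(h_y)-\tfrac12\|q_y\|^2\big)+o(\rho_y).$$
*In the average case, $\|q_y\|^2=o(\rho_y)$. The errors are uniform over letters and feasible representations.*

*Proof.* Drop the index $y$. Put $\delta^2=\epsilon^2$ in the point-wise case and $\delta^2=\rho r^c$ in the average case. In both, $D(\mathsf Sh)\le\delta^2\le2\rho$, and Pinsker's inequality gives $\|\mathsf Sh\|_1\le\sqrt2\,\delta$. Since $N\succ0$, every $F\ge0$ satisfies
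$$\mathsf TF(x)\le C\|F\|_1e^{|x|^2/2}.\tag{12}$$

*Step 1: letters with $\rho>e^{-\Lambda^{3/4}}$.* Deconvolving the noise in $S$ shows that, for every $\alpha\in(0,1)$, the Fourier transform of $h\gamma$ at $\omega$ is bounded by
$$\min\{2,\sqrt2\,\delta e^{C|\omega|^2}\}\le2\delta^\alpha e^{\alpha C|\omega|^2}.$$
The transform of $(\mathsf Th)\gamma$ is obtained by evaluating at $R^{1/2}\omega$ and multiplying by $e^{-\omega^\top N\omega/2}$. For a small fixed $\alpha$, Fourier inversion thus bounds the Lebesgue density of $(\mathsf Th)\gamma$ by $C\delta^\alpha$.

The negative part of this density is also bounded by the Gaussian density. Taking the geometric mean of the two bounds, and using that $\mathsf Th$ has mean zero, we get $\|\mathsf Th\|_1\le C\delta^{\alpha/2}$. By (12), $\phi(\mathsf Th)\le C(1+|x|^2)|\mathsf Th|$. Hence
$$D(\mathsf Th)\le C\Lambda\delta^{\alpha/2}+C\rho/\Lambda=o(\rho),$$
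and $q=0$ works.

*Step 2: the moderate part of the other letters.* Now assume $\rho\le e^{-\Lambda^{3/4}}$, and put $q=\Pi_Jh$. Write $h=u+v$, where $v=h\,1\{h>e^{\Lambda^{3/5}}\}$. Then $D(h)=D(u)+D(v)$, and (1), (2) give
$$\|u\|^2\le3e^{\Lambda^{3/5}}\rho,\qquad\|v\|_1\le2\rho\Lambda^{-3/5}.\tag{13}$$
By (4) with $z=1/\Lambda$, every $F$ satisfies
$$\|\Pi_JF\|\le C\Lambda^{J/2}\int|F|e^{|x|^2/\Lambda}\,d\gamma.\tag{14}$$
In the average case, applying (14) to $\mathsf Sh$ gives $\|q\|\le(C\Lambda)^J(\delta+\rho)=o(\sqrt\rho)$, as claimed.

If $|F|\le|h|\,1\{|h|>1/\Lambda\}$, then $\|F\|_1\le3\Lambda\rho$. With the tail term in $\rho$, (14) gives $\|\Pi_JF\|\le C\Lambda^J\rho=o(\sqrt\rho)$. On the set $|h|\le1/\Lambda$, we have $\phi(h)=(\frac12+o(1))h^2$. Consequently,
$$\tfrac12\|q\|^2\le D(u)+o(\rho),\qquad\|\mathsf Tu-\mathsf Tq\|\le\|\Pi_Jv\|+t^{J/2}\|u\|=o(\sqrt\rho).\tag{15}$$

Let $\beta=\min\{3,1+1/t\}>2$. Nelson's hypercontractivity theorem [16] gives $\|\mathsf Tu\|_\beta\le\|u\|$, and $\|u\|^\beta=o(\rho)$ by (13). Since $\phi(b)\le\frac12b^2+\frac12|b|^\beta$, inequality (3) yields
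$$D(\mathsf Th)\le\tfrac12\|\mathsf Tq\|^2+D(\mathsf Tv)+o(\rho).$$
In view of (15), it remains to prove that $D(\mathsf Tv)\le\eta D(v)+o(\rho)$.

*Step 3: the large part.* Split $v$ into $v1_{B^c}$ and the pieces $v1_{Q\cap B}$, where $Q$ ranges over unit lattice cubes. There are $\Lambda^{O(1)}$ pieces $F$. By (2) and the convexity of $b\ln(1+b)$,
$$D(\mathsf Tv)\le\sum_F\int\mathsf TF\,\ln(1+\mathsf TF)\,d\gamma+C\|v\|_1\ln\Lambda.$$
By (12), the outer piece contributes at most $C\int_{B^c}v(1+|x|^2)\,d\gamma=o(\rho)$.

Consider an inner piece of mass $w>0$. Choose $x\in Q\cap B$, and put $m=\frac12|x|^2+\ln w$. Given $X\in Q$, the variable $|T|^2$ differs from $x^\top Rx$ by $O(\sqrt\Lambda)$ in mean absolute value. Thus (12) gives the first bound below, and Jensen's inequality gives the second:
$$\int\mathsf TF\,\ln(1+\mathsf TF)\,d\gamma\le w\big[(m-\tfrac12x^\top Nx)_++C\sqrt\Lambda\big],\qquad D(F)\ge w\big[m_+-C\sqrt\Lambda\big].\tag{16}$$
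The pieces with $w<\rho e^{-\sqrt\Lambda}$ contribute $o(\rho)$ in total. To the others we apply Lemma 4.

- In the point-wise case, $\theta\le1$ and $\ell=(1+c)\Lambda+\ln(w/2)\ge m+\frac c2|x|^2-C\sqrt\Lambda$.
- In the average case, $\ell\ge c\Lambda-\sqrt\Lambda\ge\frac c2|x|^2-C\sqrt\Lambda$. Since $m\ge-2\Lambda$, (9) forces $\theta\le C$.

In both cases, (9) and the definition of $\mu$ give $m\le\frac\mu2x^\top Nx+C\sqrt\Lambda$. Hence
$$(m-\tfrac12x^\top Nx)_+\le\eta\,m_++C\sqrt\Lambda.$$
Summing (16) gives $D(\mathsf Tv)\le\eta D(v)+C\sqrt\Lambda\|v\|_1+o(\rho)$. The middle term is $o(\rho)$ by (13). ∎

**Theorem 1.** *For every source of Section II, let $r\to0$ with $\epsilon^2=2r^{1+c}$. Uniformly in $c\ge0$,*
$$g_\chi(r,\epsilon)=\max_{0\le r'\le r}\big\{P_2(r',\epsilon)+\eta_\chi(c)(r-r')\big\}+o(r).\tag{17}$$
*For every fixed $c>0$,*
$$\frac{g_\chi(r,\epsilon)}r\to\eta_\chi(c),\qquad\frac{g_I(r,\epsilon)}r\to\eta_I(c),\tag{18}$$
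*and binary representations attain both limits.*

*Proof. Upper bounds.* Average Proposition 1 over $Y$. In the average case, this gives $g_I\le\eta_Ir+o(r)$.

In the point-wise case, put $r'=\frac12\mathbb E\|q_Y\|^2\le r+o(r)$. If $r'>r$, rescale the $q_y$, at a cost of $o(r)$. We have $\|\mathsf Sq_y\|\le\epsilon$, and attaching an independent fair sign makes $\mathbb Eq_Y=0$. The family is then feasible for $P_2(r',\epsilon)$, which proves the upper bound in (17) for bounded $c$.

Now fix $c_0>0$ with $\eta_\chi(c_0)=0$. For $c\ge c_0$, both sides of (17) are $o(r)$ by monotonicity and Remark 1.

*Lower bound in (17).* It suffices to consider sequences along which $c\to c_*<\infty$. Fix a small $\zeta>0$ and an integer $J$.

Take an optimal $r'$ in (17) and a family within $o(r)$ of $P_2(r',\epsilon)$. Apply $\Pi_J$ to it, which loses at most $t^Jr$ and ensures $\|q_y\|\le C\epsilon$. Then restrict each $q_y$ to $|x|\le\Lambda$ and subtract its mean. This linear operation changes $q_y$ by $o(\|q_y\|)$, uniformly in $y$. Finally, multiply by $1-\zeta$. The resulting family satisfies
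$$\sup_y\|q_y\|_\infty\to0,\qquad\|\mathsf Sq_y\|\le(1-\zeta/2)\epsilon.$$

If $\mu_\chi(c_*)>1$, choose $\theta\in(0,1]$ and a unit vector $\hat x$ such that
$$\Gamma:=\frac{\hat x^\top K_\theta\hat x-\theta c_*}{1+\theta}=\mu_\chi(c_*)\,\hat x^\top N\hat x.$$
Lemma 2 gives $h$ with $\|\mathsf Sh\|^2\le r^{1+c_*+\zeta}<\epsilon^2$. Put
$$p=\frac{(1-\zeta)(r-r')}{w\Lambda\Gamma},\qquad\text{so that}\qquad p\max\{1,\|h\|_\infty\}\le r^{\zeta/2}.$$
If $\mu_\chi(c_*)=1$, put $p=0$ and $h=0$.

Define the representation as follows. A new letter has probability $p$ and perturbation $h$. Each old letter $y$ has probability $(1-p)P_Y(y)$ and perturbation $q_y-\frac p{1-p}h$. These perturbations average to zero and are at least $-1$, and every letter meets the parity constraint.

By (1), $\|ph\|^2\le3r^{\zeta/2}pD(h)=o(r)$. The perturbations of the old letters tend to zero uniformly, so their divergences are quadratic to first order. Therefore $I(X;Y)\le(1-\zeta)r+o(r)<r$, and
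$$I(T;Y)\ge P_2(r',\epsilon)+\eta_\chi(c_*)(r-r')-\big(C\zeta+t^J+o(1)\big)r,$$
where $C$ does not depend on $\zeta$ or $J$. Letting $\zeta\to0$ and $J\to\infty$ proves (17).

*Lower bounds in (18).* Take $r'=0$ and a single old letter, so that $Y$ is binary. With Remark 1, this settles $g_\chi$.

For $g_I$, we may assume $\mu_I(c)>1$. Choose $\theta>0$ and $\hat x$ with
$$\Gamma:=\hat x^\top K_\theta\hat x-\theta c=\mu_I(c)\,\hat x^\top N\hat x.$$
Lemma 2 gives $D(\mathsf Sh)\le wr^c$. By (1), the old letter contributes $o(p)D(\mathsf Sh)$ to $I(S;Y)$. Hence $I(S;Y)\le2pwr^c\le\epsilon^2$. Rate and utility are computed as before. ∎

**Remark 3.** For $d=1$ and $s<t$, we have $\eta_I(c)\to(t-s)/(1-s)$ as $c\downarrow0$. This is the slope in the bound from [10], [11], which is therefore approached with one sample and one output bit. For every $c>0$, the true slope is strictly smaller.

**Corollary 1.** *Consider a source of Section II.*

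1. *The approximation $g_\chi=P_2+o(r)$ holds uniformly in $\epsilon$ if and only if $K_\theta\preceq(1+\theta)N$ for all $\theta\in[0,1]$.*
2. *Let $d=1$, $s<t$ and $\alpha=\ln t/\ln s$. Fix $c>0$ with $\eta_\chi(c)>0$. Then $g_\chi/P_2\ge\frac14\eta_\chi(c)\,r^{-\alpha c}$ for all small $r$. For each such $r$, the same bound holds for a sufficiently fine finite quantization of the source, and the leakage matrix of that quantization is invertible.*

*Proof.* The condition in the first part says that $\eta_\chi(0)=0$. If it holds, (17) gives the approximation. Otherwise $\eta_\chi(c)>0$ for some $c>0$, and the approximation fails by Remark 1.

For the second part, $t^k=(s^k)^\alpha$ and Hölder's inequality give
$$\mathbb E\|\mathsf Tq_Y\|^2\le\big(\mathbb E\|\mathsf Sq_Y\|^2\big)^\alpha\big(\mathbb E\|q_Y\|^2\big)^{1-\alpha}.\tag{19}$$
Thus $P_2\le r^{1+\alpha c}$, and (18) gives the ratio.

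Now fix $r$ and quantize $S,X,T$ by a common finite interval partition, with conditional expectation $\mathsf E$. The leakage operator $\mathsf{ESE}$ is positive definite on step functions, so the leakage matrix is invertible. Refine the partition so that $\mathsf E\to I$ strongly. Since $\mathsf S$ is compact, $\mathsf{ESE}\to\mathsf S$ in norm. Eventually every family feasible for the quantized program has $\mathbb E\|\mathsf Sq_Y\|^2\le2\epsilon^2$, and (19) bounds that program by $2r^{1+\alpha c}$.

Our binary design has bounded $h_y$ and meets both constraints strictly. After replacing $h_y$ by $\mathsf Eh_y$, its rate, leakage and utility converge to their Gaussian values. The quantized optimum is therefore eventually at least $\frac12\eta_\chi(c)r$. ∎

**Remark 4.** Corollary 1 is consistent with [1], where the finite source is fixed before $\epsilon\to0$. It shows that the expansion is not uniform over quantizations of a single Gaussian source.

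## IV. Numerical Example

Let $d=1$, and let $X$ have correlation $0.2$ with $S$ and $0.9$ with $T$. Thus $s=0.04$ and $t=0.81$. Theorem 1 gives the following limits for fixed $c>0$, rounded to two decimals.

| | $c\downarrow0$ | $c=0.5$ | $c=0.8$ |
|---|---|---|---|
| $\lim P_2/r$ | 0 | 0 | 0 |
| $\lim g_\chi/r$ | 0.60 | 0.32 | 0 |
| $\lim g_I/r$ | 0.80 | 0.59 | 0.29 |

The point-wise utility remains linear in $r$ up to $c\approx0.765$. Under the mutual information constraint, it remains linear up to $c\approx0.955$. Between these values $g_I/g_\chi\to\infty$, so the lower bound of [1, Remark 2] loses an unbounded factor.

Next, hold $\epsilon^2/(2r)\in(0,1]$ fixed. By (17), the limit of $g_\chi/r$, as a function of this ratio, is the least nondecreasing concave majorant of the points $(s^k,t^k)$, $k\ge1$, and the point $(0,\eta_\chi(0))$. For $P_2/r$, the last point is replaced by $(0,0)$. Here only $k=1$ and $k=2$ remain on the majorant for $g_\chi$. Hence the quadratic program is correct to first order exactly when $\epsilon^2/(2r)\ge s^2=0.0016$.

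## V. Conclusion

For Gaussian sources of fixed dimension with noisy, invertible leakage and a noisy task, the information geometric design misses one first-order effect at low rates. This is a rare letter that flags a tail event while its low-order moments are cancelled. Adding this letter is optimal up to $o(r)$ under point-wise parity, and it can improve the utility by a power of $r$. Our results leave open the order of the utility when the limits in (18) vanish, and the mutual information problem when $\epsilon^2$ is a small constant multiple of $r$.
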